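# THE EXACT RANGE OF STEPSIZE AND RELAXATION PARAMETERS OF A SELF-ADAPTIVE INERTIAL VISCOSITY ALGORITHM FOR THE SPLIT FEASIBILITY PROBLEM WITH MULTIPLE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dang, Hou and Liu studied a self-adaptive inertial viscosity algorithm for the split feasibility problem with multiple output sets, with stepsize factor $\rho<4$ and relaxation parameter $\lambda\le1$. We determine how far these bounds can be raised. Assume the usual viscosity conditions, with inertial terms that are negligible relative to the viscosity weights. Then the algorithm with constant $\rho,\lambda>0$ converges strongly on every consistent problem in Hilbert spaces if and only if $\rho<8$, $\lambda\le\Lambda(\rho)$ and $(\rho,\lambda)\ne(4,1)$, where $\Lambda$ is explicit. For $\rho\ge4$ we have $\Lambda(\rho)=2-\rho/4$. For $\rho<4$ the range is strictly larger than the one given by quasi-nonexpansiveness: for example, $\Lambda(2)=\sqrt3$ instead of $3/2$. For each excluded pair we construct a polyhedral problem of dimension at most four on which the algorithm, with small viscosity weights and no inertia, fails from an open set of initial points.

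**Key words:** *split feasibility problem with multiple output sets, self-adaptive stepsize, viscosity algorithm, over-relaxation, sharp parameter range*

**Mathematics Subject Classification:** *47H09, 47J25, 65K10*

## 1 Introduction

Let $H,H_1,\dots,H_N$ be real Hilbert spaces, let $C\subset H$ and $Q_i\subset H_i$ be nonempty closed convex sets, and let $A_i:H\to H_i$ be bounded linear operators. The *split feasibility problem with multiple output sets* (SFPwMOS) asks for a point of

$$\Gamma:=C\cap\bigcap_{i=1}^N A_i^{-1}(Q_i).\tag{1.1}$$

We assume throughout that $\Gamma\neq\emptyset$. The case $N=1$ is the split feasibility problem of Censor and Elfving [7]. The solutions are the zeros in $C$ of

$$g(x):=\frac12\sum_{i=1}^N\|(I-P_{Q_i})A_ix\|^2 .$$

Byrne's CQ algorithm [4] applies gradient projection to $g$, with a stepsize that depends on an operator norm. López et al. [13] removed this dependence by using

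$$\tau_k=\frac{\rho_k\,g(z^k)}{\|\nabla g(z^k)\|^2}\tag{1.2}$$

at the current point $z^k$, with $\rho_k\in(0,4)$. This is a form of Polyak's stepsize [15]. Reich et al. [16] solved (1.1) by combining gradient projection with Moudafi's viscosity method [14]. Dang, Hou and Liu [9] then proposed the iteration

$$\begin{cases}z^k=x^k+\theta_k(x^k-x^{k-1}),\\ y^k=P_C\big(z^k-\tau_k\nabla g(z^k)\big),\\ x^{k+1}=(1-\lambda_k)z^k+\lambda_k\big(t_kh_k(z^k)+(1-t_k)y^k\big),\end{cases}\tag{1.3}$$

where the mappings $h_k$ are nearly contractive, $\rho_k<4$ and $\lambda_k\le1$. In their first experiment, which uses $\lambda_k=0.8$, the iteration count falls as $\rho_k$ rises from $1.5$ to $3.98$. This leads us to ask for the true limits on the pair $(\rho_k,\lambda_k)$.

The best earlier answer that we know comes from the theory of cutters. An operator $T$ is a *cutter* if $\langle x-Tx,x-q\rangle\ge\|x-Tx\|^2$ for all $x$ and all fixed points $q$. The operator $I+\alpha(T-I)$ is then an *$\alpha$-relaxed cutter*. Cegielski [5, Theorem 3.8] proved that if $\alpha_1\alpha_2<4$, the product of an $\alpha_1$- and an $\alpha_2$-relaxed cutter with a common fixed point is a relaxed cutter with parameter

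$$\frac{4(\alpha_1+\alpha_2-\alpha_1\alpha_2)}{4-\alpha_1\alpha_2},$$

and that this parameter is optimal. See also Cegielski, Reich and Zalas [6].

Taking $\alpha_1=\rho/2$ and $\alpha_2=1$ shows that the operator underlying (1.3) is strongly quasi-nonexpansive when $\rho+4\lambda<8$. Convergence in this open triangle should therefore be regarded as known. For fixed stepsizes, the analogous range appears in [1], and larger relaxations are known when the smooth term is quadratic [8].

The optimality in [5] concerns a single step, so it does not decide whether the iteration converges outside the triangle. To answer that question, define

$$\Lambda(\rho):=\begin{cases}1+\dfrac{2(4-\rho)}{\rho+\sqrt{\rho^2+(4-\rho)^3}},&0<\rho\le4,\\[3mm] 2-\dfrac\rho4,&4\le\rho<8,\end{cases}$$

and

$$\mathcal R:=\{(\rho,\lambda):0<\rho<8,\ 0<\lambda\le\Lambda(\rho)\}\setminus\{(4,1)\}.$$

We prove two results.

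(i) Under conditions (C1)–(C3) of Section 3, the iteration converges strongly for every $(\rho,\lambda)\in\mathcal R$, including the pairs on the boundary curve. Smaller variable parameters are allowed if they stay bounded away from zero. For $\rho<4$, the region contains pairs for which a step can increase the distance to the solution.

(ii) For every positive pair outside $\mathcal R$, the iteration can fail under the same conditions on a polyhedral problem of dimension at most four.

For example, the exact bound for $\lambda=0.8$ is $\rho\le4.8$, and the exact bound for $\rho=2$ is $\lambda\le\sqrt3$.

Two ideas in our proofs have precedents. Adding a residual term to the squared distance, and controlling it by monotonicity, is familiar from augmented Lagrangian methods [10] and integral quadratic constraints [12]. Cyclically symmetric orbits were used as counterexamples for the heavy-ball method in [11].

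Section 2 collects the tools. Section 3 proves convergence, and Section 4 gives consequences. Section 5 constructs the counterexamples.

## 2 Preliminaries

Write $d(x):=\|x-P_Cx\|$ and $L:=\sum_i\|A_i\|^2$.

**Lemma 2.1** ([2])**.** *The mappings $P_C$ and $I-P_C$ are nonexpansive. The function $d^2$ is convex, with gradient $2(I-P_C)$. For $x\in H$ and $y\in C$,*

$$\langle x-P_Cx,\,y-P_Cx\rangle\le0,\qquad \|P_Cx-y\|^2\le\|x-y\|^2-d(x)^2 .$$

**Lemma 2.2** (Opial, see [2])**.** *Suppose that $\|x^k-q\|$ converges for every $q\in\Gamma$ and that every weak cluster point of $\{x^k\}$ lies in $\Gamma$. Then $\{x^k\}$ converges weakly to a point of $\Gamma$.*

**Lemma 2.3.** *For $x\in H$ and $q\in\Gamma$,*

$$\langle\nabla g(x),x-q\rangle\ge2g(x),\qquad\|\nabla g(x)\|^2\le2Lg(x).\tag{2.1}$$

*Put $p(x):=2g(x)\nabla g(x)/\|\nabla g(x)\|^2$ if $g(x)>0$, and $p(x):=0$ otherwise. Then*

$$\langle p(x),x-q\rangle\ge\|p(x)\|^2,\qquad 2g(x)\le L\|p(x)\|^2.\tag{2.2}$$

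*If $d(z^k)\to0$ and $g(z^k)\to0$, then every weak cluster point of $\{z^k\}$ lies in $\Gamma$.*

*Proof.* Let $r_i=(I-P_{Q_i})A_ix$, so that $\nabla g(x)=\sum_iA_i^*r_i$. Lemma 2.1, applied to $Q_i$, gives $\langle r_i,A_ix-A_iq\rangle\ge\|r_i\|^2$. Summation gives the first inequality in (2.1), and the Cauchy–Schwarz inequality gives the second. Hence $p$ is well defined and (2.2) holds. The last assertion follows from the weak lower semicontinuity of the continuous convex functions $d$ and $g$. □

## 3 The Algorithm and Its Convergence

**Algorithm 3.1.** Choose $x^0,x^1\in H$, numbers $\rho_k,\lambda_k>0$, $\theta_k\in[0,1)$ and $t_k\in(0,1)$, and mappings $h_k:H\to H$. Generate $\{x^k\}$ by (1.2) and (1.3), with $\tau_k=0$ when $g(z^k)=0$.

Let $h$ be a contraction with constant $\zeta<1$, and let $x^*$ be the unique point with $x^*=P_\Gamma h(x^*)$. We use the following conditions.

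- **(C1)** $t_k\to0$ and $\sum_kt_k=\infty$.
- **(C2)** $\theta_k\|x^k-x^{k-1}\|/t_k\to0$.
- **(C3)** $\|h_k(x)-h_k(x')\|\le\zeta_k\|x-x'\|+a_k$ for all $x,x'$, where $\zeta_k\to\zeta$ and $a_k\to0$. Moreover, $h_k(x^*)\to h(x^*)$.

These conditions are taken from [9]. There (C2) is printed with $x^{k+1}$ in place of $x^{k-1}$, but the proof uses the form above.

We first study one step without viscosity or inertia. Fix $\rho\in(0,8)\setminus\{4\}$ and put

$$\beta=\frac\rho2,\qquad b=1-\frac\rho4,\qquad\Lambda=\Lambda(\rho),\qquad\mu=\Lambda-1 .$$

If $\rho<4$, then $\mu$ is the positive root of $b^2m^2+(1-b)m-b$. This polynomial is negative at $m=b$ and positive at $m=1$. Thus $0<b<\mu<1$, and in particular $2-\rho/4<\Lambda<2$. The definition of $\Lambda$ gives

$$1-\frac{\Lambda\beta}2=\begin{cases}b^2\mu^2,&\rho<4,\\ b^2,&\rho>4.\end{cases}\tag{3.1}$$

Translate the problem so that a chosen point of $\Gamma$ is the origin, and fix $\underline\lambda\in(0,\Lambda]$. Consider any $x,u\in H$ and $\lambda$ such that

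$$\langle u,x\rangle\ge\|u\|^2,\qquad\underline\lambda\le\lambda\le\Lambda.\tag{3.2}$$

Set

$$y=P_C(x-\beta u),\quad \nu=x-\beta u-y,\quad s=y-x,\quad x^+=x+\lambda s,\quad\hat x=x+\Lambda s .$$

In the next two lemmas, $O(X)$ denotes a number or vector of norm at most $KX$, where $K$ depends only on $\rho$ and $\underline\lambda$. Since $\|u\|\le\|x\|$ and $0\in C$, all the vectors just defined are $O(\|x\|)$. We also have $d(x)\le\|s\|$ and

$$\sigma_1:=\langle u,x-u\rangle\ge0,\qquad\sigma_2:=\langle\nu,y\rangle\ge0 .$$

The role of the squared distance will be played by

$$V(x):=\|x\|^2+c\,d(x)^2,\qquad c:=\begin{cases}2\Lambda b^2/\beta,&\rho<4,\\0,&\rho>4.\end{cases}$$

**Lemma 3.2.** *If $\rho>4$, then*

$$\frac{\beta}{2\Lambda}\big(V(x)-V(\hat x)\big)=\beta^2\sigma_1+\beta\sigma_2+\|\nu+bs\|^2.\tag{3.3}$$

*If $\rho<4$, then*

$$\begin{aligned}\frac{\beta}{2\Lambda}\big(V(x)-V(\hat x)\big)={}&\beta^2\sigma_1+\beta\sigma_2+\|\nu-b(x-P_Cx)\|^2\\&+2b\langle\nu,y-P_Cx\rangle+b^2\big(\|\hat x-y\|^2-d(\hat x)^2\big).\end{aligned}\tag{3.4}$$

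*Every term on the right of (3.3) and (3.4) is nonnegative.*

*Proof.* Since $\beta u=-(s+\nu)$ and $2-\beta=2b$,

$$\begin{aligned}-\langle s,x\rangle&=\beta\sigma_1+\beta\|u\|^2+\sigma_2-\langle\nu,s\rangle\\&=\beta\sigma_1+\sigma_2+\frac1\beta\big(\|s\|^2+\|\nu\|^2+2b\langle\nu,s\rangle\big).\end{aligned}$$

Therefore

$$\frac\beta{2\Lambda}\big(\|x\|^2-\|\hat x\|^2\big)=\beta^2\sigma_1+\beta\sigma_2+\Big(1-\frac{\Lambda\beta}2\Big)\|s\|^2+\|\nu\|^2+2b\langle\nu,s\rangle .$$

For $\rho>4$, this is (3.3) by (3.1). For $\rho<4$, add $b^2(d(x)^2-d(\hat x)^2)$ to both sides. Then (3.4) follows from (3.1) and the identities $\hat x-y=\mu s$ and $s+(x-P_Cx)=y-P_Cx$. The last two terms of (3.4) are nonnegative by Lemma 2.1. □

The function $V$ need not decrease strictly. The next lemma modifies it to obtain a decrease that can absorb the viscosity term, even when $\lambda=\Lambda$.

**Lemma 3.3.** *There are a function $\Phi:H\to[0,\infty)$ and a number $\delta>0$, independent of $x,u,\lambda$, with the following properties.*

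(i) *For all $z,z'\in H$,*
$$\Phi(z)=O(\|z\|d(z)),\qquad\Phi(z)-\Phi(z')=O\big((\|z\|+\|z'\|)\|z-z'\|\big).$$

(ii) *The function $U:=V^2-\Phi^2$ satisfies $\frac12\|z\|^4\le U(z)\le(1+c)^2\|z\|^4$.*

(iii) *Whenever (3.2) holds, $V(x^+)\le V(x)$ and*
$$U(x^+)\le U(x)-\delta\big(\|s\|^4+\|u\|^4\big).\tag{3.5}$$

*Proof.* Put $D=V(x)-V(x^+)$. Convexity of $d^2$ gives

$$D\ge\frac\lambda\Lambda\big(V(x)-V(\hat x)\big)+\lambda(\Lambda-\lambda)\|s\|^2\ge0 .$$

Hence $x^+-\hat x=O(\sqrt D)$, and every term in (3.3) or (3.4) is $O(D)$. Put $r=\|x\|\sqrt D$. Since $D\le V(x)=O(\|x\|^2)$, we have $D=O(r)$. Also,

$$V(x)^2-V(x^+)^2\ge V(x)D\ge r^2.\tag{3.6}$$

In both cases of Lemma 3.2, $\|\nu\|\le\|s\|+O(\sqrt D)$. Consequently,

$$\|u\|^2=O(\|s\|^2+r).\tag{3.7}$$

Let $\kappa=\Lambda(2-\Lambda)>0$. We construct a function $\Psi\ge0$ that satisfies the estimates in (i) and

$$\Psi(x^+)^2-\Psi(x)^2\ge\frac{\kappa^2}4\|s\|^4-K_1r^2,\tag{3.8}$$

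where $K_1$ depends only on $\rho$ and $\underline\lambda$.

**Case 1: $\rho>4$.** By (3.3), $\nu=-bs+O(\sqrt D)$, and so $u=-s/2+O(\sqrt D)$. Since $\sigma_1,\sigma_2=O(D)$ and $b\ne0$,

$$\langle s,x+s/2\rangle=O(r),\qquad\langle s,x+s\rangle=O(r).$$

Subtraction gives $\|s\|^2=O(r)$. Thus (3.8) holds with $\Psi=0$.

**Case 2: $\rho<4$.** Define

$$\psi(z)=\langle z-P_Cz,P_Cz\rangle\ge0,\qquad\Psi=c\,d^2+\frac{2\Lambda}\mu\,\psi .$$

The estimates in (i) hold because $P_C$ and $I-P_C$ are nonexpansive and vanish at $0$. By (3.4),

$$b\,\psi(x)=\langle\nu,P_Cx\rangle+O(r)=\sigma_2-\langle\nu,y-P_Cx\rangle+O(r)=O(r).$$

The last term of (3.4) and Lemma 2.1 give $P_C\hat x=y+O(\sqrt D)$. Hence

$$\psi(\hat x)=\mu\langle s,y\rangle+O(r).$$

Finally, $V(x)-V(\hat x)=O(r)$ gives

$$c\,d(\hat x)^2-c\,d(x)^2=\|x\|^2-\|\hat x\|^2+O(r)=\kappa\|s\|^2-2\Lambda\langle s,y\rangle+O(r).$$

The terms containing $\langle s,y\rangle$ cancel in $\Psi(\hat x)-\Psi(x)$. Since $\Psi(x^+)=\Psi(\hat x)+O(r)$, there is a constant $K_0$ such that

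$$\Psi(x^+)\ge\Psi(x)+\kappa\|s\|^2-K_0r,\qquad\Psi(x)\le c\|s\|^2+K_0r .$$

If $\kappa\|s\|^2\ge2K_0r$, the first inequality gives (3.8). Otherwise $\|s\|^2$ and $\Psi(x)$ are both $O(r)$, and (3.8) holds for a large enough $K_1$.

In both cases, take $\Phi=\sqrt{c_0}\,\Psi$, with $c_0>0$ so small that $c_0K_1\le1/2$ and $\Phi(z)^2\le\|z\|^4/2$ for all $z$. Then (i) and (ii) hold. By (3.6) and (3.8),

$$U(x)-U(x^+)\ge\frac{r^2}2+\frac{c_0\kappa^2}4\|s\|^4 .$$

Together with (3.7), this proves (3.5). □

**Theorem 3.4.** *Let $\Gamma\ne\emptyset$ and $(\rho,\lambda)\in\mathcal R$. Assume (C1)–(C3) and*

$$0<\inf_k\rho_k\le\sup_k\rho_k\le\rho,\qquad0<\inf_k\lambda_k\le\sup_k\lambda_k\le\lambda.\tag{3.9}$$

*Then the sequence generated by Algorithm 3.1 converges strongly to $x^*=P_\Gamma h(x^*)$.*

*Proof.* If $\rho=4$, then $\lambda<1$ and we may replace $\rho$ by $8-4\lambda$. So assume $\rho\ne4$. Translate so that $x^*=0$, and put $v=h(0)$. Then $\langle v,q\rangle\le0$ for all $q\in\Gamma$. Set

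$$u^k=\frac{\rho_k}\rho\,p(z^k),\qquad s^k=y^k-z^k,\qquad w^k=z^k+\lambda_ks^k,\qquad R_k=\|z^k\|.$$

We have $\beta u^k=\tau_k\nabla g(z^k)$. By (2.2), the triple $(z^k,u^k,\lambda_k)$ satisfies (3.2) with $\underline\lambda=\inf_k\lambda_k$. Lemma 3.3 gives

$$U(w^k)\le U(z^k)-2l_k,\qquad l_k:=\frac\delta2\big(\|s^k\|^4+\|u^k\|^4\big).\tag{3.10}$$

From now on, constants may also depend on $\{h_k\}$, but not on $k$.

We first estimate the viscosity term. We have

$$x^{k+1}-w^k=\lambda_kt_k\big(h_k(z^k)-z^k-s^k\big)=O\big(t_k(1+R_k)\big).\tag{3.11}$$

Since $d(w^k)\le\|w^k-y^k\|\le\|s^k\|=O(R_k)$,

$$\nabla(V^2)(w^k)=4R_k^2z^k+O(R_k^2\|s^k\|),\qquad\Phi(w^k)=O(R_k\|s^k\|).$$

On the ball of radius $M$ about $0$, the gradient of $V^2$ has Lipschitz constant $O(M^2)$. Thus (3.11) and Lemma 3.3(i) give

$$\begin{aligned}U(x^{k+1})\le{}&U(w^k)+4\lambda_kt_kR_k^2\langle z^k,h_k(z^k)-z^k\rangle\\&+Kt_k\|s^k\|(1+R_k)^3+Kt_k^2(1+R_k)^4 .\end{aligned}$$

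By Young's inequality,

$$Kt_k\|s^k\|(1+R_k)^3\le l_k+K't_k^{4/3}(1+R_k)^4 .$$

Condition (C3) gives

$$\langle z^k,h_k(z^k)-z^k\rangle\le-(1-\zeta)R_k^2+\langle v,z^k\rangle+o(1)(1+R_k)^2,$$

while (C2) and Lemma 3.3(i) give $U(z^k)\le U(x^k)+o(t_k)(1+R_k)^3$. Combining these estimates with (3.10), we obtain

$$U(x^{k+1})\le U(x^k)-l_k+4\lambda_kt_kB_k,\tag{3.12}$$

where, for some $\eta_k\to0$,

$$B_k=-(1-\zeta)R_k^4+R_k^2\langle v,z^k\rangle+\eta_k(1+R_k^4).$$

Fix $\varepsilon>0$. We claim that there is $c_\varepsilon>0$ such that, for all large $k$,

$$R_k\ge\varepsilon\quad\Longrightarrow\quad U(x^{k+1})\le U(x^k)-c_\varepsilon t_k.\tag{3.13}$$

Otherwise, (3.12) gives a subsequence along which $R_k\ge\varepsilon$ and

$$\liminf\,(4\lambda_kB_k-l_k/t_k)\ge0 .$$

We argue along this subsequence. Since $l_k\ge0$ and $\lambda_k\ge\underline\lambda$, we have $\liminf B_k\ge0$. This forces $R_k$ to be bounded, and then $l_k=O(t_k)\to0$. Hence $d(z^k)\le\|s^k\|\to0$, and $g(z^k)\to0$ by (2.2) and (3.9). Lemma 2.3 now gives $\limsup\langle v,z^k\rangle\le0$. Therefore $\limsup B_k\le-(1-\zeta)\varepsilon^4$, a contradiction. This proves (3.13).

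Since $U\ge0$ and $\sum_kt_k=\infty$, (3.13) shows that $R_k<\varepsilon$ infinitely often. At every sufficiently large such index, (3.11) and $w^k=O(R_k)$ give $U(x^{k+1})\le K\varepsilon^4$, with $K$ independent of $\varepsilon$. At all other large indices $U$ decreases. Hence $\limsup U(x^k)\le K\varepsilon^4$. Letting $\varepsilon\to0$ and using Lemma 3.3(ii), we conclude that $x^k\to0$. □

**Remark 3.5.** Quasi-nonexpansiveness does fail when $\rho+4\lambda>8$. Take $C=\mathbb R\times\{0\}$, $N=1$, $A_1x=x_2-\varepsilon x_1$ and $Q_1=\{0\}$, so that $\Gamma=\{0\}$. One step from $x=(1,2\varepsilon)$, without viscosity or inertia, gives

$$\|x^+\|^2-\|x\|^2=\lambda(\rho+4\lambda-8)\varepsilon^2+O(\varepsilon^4).$$

## 4 Derived Results

Without viscosity and inertia, the same region gives weak convergence.

**Corollary 4.1.** *Let $\Gamma\neq\emptyset$ and $(\rho,\lambda)\in\mathcal R$, and assume (3.9). Then iteration (1.3) with $t_k=\theta_k=0$ converges weakly to a point of $\Gamma$.*

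*Proof.* As before, assume $\rho\ne4$. Apply Lemma 3.3 with any $q\in\Gamma$ as the origin. Summing (3.5) gives $s^k\to0$ and $u^k\to0$, so $d(x^k)\to0$ and $g(x^k)\to0$. Since $\|x^k-q\|^2+c\,d(x^k)^2$ is nonincreasing, $\|x^k-q\|$ converges. Lemmas 2.2 and 2.3 finish the proof. □

For $N=1$ and $A_1=I$ we have $p=I-P_{Q_1}$. The choice $\rho=2$ gives the next result.

**Corollary 4.2.** *Let $C,Q\subset H$ be closed convex sets with a common point, and let $0<\lambda\le\sqrt3$. Then*

$$x^{k+1}=(1-\lambda)x^k+\lambda P_CP_Qx^k$$

*converges weakly to a point of $C\cap Q$.*

The usual argument, based on the $2/3$-averagedness of $P_CP_Q$, gives $\lambda<3/2$. Our proof also covers prescribed stepsizes such as those in [16].

**Corollary 4.3.** *Theorem 3.4 and Corollary 4.1 remain true if $\tau_k$ is replaced by numbers $\alpha_k$ with $\inf_k\alpha_k>0$ and $\alpha_kL\le\rho/2$.*

*Proof.* Take $u^k=\alpha_k\nabla g(z^k)/\beta$. For $q\in\Gamma$, (2.1) gives

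$$\|u^k\|^2\le\frac{2\alpha_k}\beta\,g(z^k)\le\langle u^k,z^k-q\rangle .$$

Thus (3.2) holds, and $u^k\to0$ implies $g(z^k)\to0$ along bounded subsequences. The proofs use no other property of $u^k$. □

We do not claim that the bounds are sharp in the special settings of Corollaries 4.2 and 4.3.

## 5 Counterexamples

We now show that no pair can be added to $\mathcal R$ in Theorem 3.4.

**Theorem 5.1.** *Let $\rho,\lambda>0$ and $(\rho,\lambda)\notin\mathcal R$. There exist a problem (1.1) with $\dim H\le4$, $N\le5$, polyhedral cones $C,Q_i$ and $\Gamma=\{0\}$, a constant mapping $h$, a number $\bar t>0$ and a nonempty open set $\Omega\subset H$ with the following property. If*

$$\rho_k=\rho,\quad\lambda_k=\lambda,\quad\theta_k=0,\quad h_k=h,\quad t_k\le\bar t\quad\text{for all }k,$$

*and $x^1\in\Omega$, then Algorithm 3.1 satisfies $\inf_{k\ge1}\|x^k\|>0$. If also $\lambda\ne2$ and $(\rho,\lambda)\ne(4,1)$, then $\|x^k\|$ grows geometrically.*

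The main examples come from periodic orbits placed inside a thin cone. The iterates turn about the axis of the cone while drifting away from its vertex. We keep the notation $\beta=\rho/2$ and $b=1-\rho/4$, now for any $\rho>0$. Let $S$ be the mapping $z^k\mapsto y^k$ in (1.3) for $\rho_k=\rho$.

**Lemma 5.2.** *Let $0<\lambda<2$, and let $G$ be an orthogonal $m\times m$ matrix with $G^n=I$, where $n\ge2$. Let $w,s,\nu\in\mathbb R^m$ satisfy $\|s\|=1$ and $Gw=w+\lambda s$. Put $y=w+s$ and $u=-(s+\nu)/\beta$. Suppose that*

$$\langle u,G^jw-w\rangle<0,\qquad\langle\nu,G^jy-y\rangle<0\qquad(0<j<n),\tag{5.1}$$

$$E:=\frac\lambda2-\frac{1+\|\nu\|^2+2b\langle\nu,s\rangle}\beta>0.\tag{5.2}$$

*Then there is a problem in $\mathbb R^{m+1}$, with a polyhedral cone $C$, $n+1$ output sets $(-\infty,0]$ and $\Gamma=\{0\}$, on which the geometric growth described in Theorem 5.1 occurs with $h=0$.*

*Proof.* Since $\|Gw\|=\|w\|$, we have $\langle s,w\rangle=-\lambda/2$. It follows that

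$$E=\beta\langle u,w-u\rangle+\langle\nu,y\rangle.\tag{5.3}$$

By (5.1), we can choose $\eta>0$ smaller than $\|u\|^2$ and than every $\langle u,w-G^jw\rangle$ with $0<j<n$. Put

$$\kappa=\langle u,w\rangle-\eta,\qquad\chi=\sqrt{\eta(\|u\|^2-\eta)} .$$

For $\varepsilon>0$, let $C\subset\mathbb R\times\mathbb R^m$ be the convex cone generated by the vectors $Y_j=(1,\varepsilon G^jy)$, $0\le j<n$. Take every $Q_j=(-\infty,0]$, and define

$$A_j(\xi,\omega)=\langle G^ju,\omega\rangle-\varepsilon\kappa\xi\quad(1\le j\le n),\qquad A_{n+1}(\xi,\omega)=\varepsilon\chi\xi .$$

Every nonzero point of $C$ has $\xi>0$, so $\Gamma=\{0\}$. The mapping $S$ is positively homogeneous and commutes with $(\xi,\omega)\mapsto(\xi,G\omega)$.

We compute $Sx$ for $x=(1,\varepsilon v)$ with $v$ near $w$. By the choice of $\eta$, only $A_nx$ and $A_{n+1}x$ are positive. With $r=\langle u,v\rangle-\kappa$, the gradient and stepsize are

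$$\nabla g(x)=\big(\varepsilon^2(\chi^2-\kappa r),\ \varepsilon ru\big),\qquad\tau=\frac{\beta(r^2+\chi^2)}{r^2\|u\|^2+\varepsilon^2(\chi^2-\kappa r)^2}.$$

Thus $x-\tau\nabla g(x)=(1+\varepsilon^2\alpha,\ \varepsilon f)$, where $\alpha=\tau(\kappa r-\chi^2)$ and $f=v-\tau ru$. As $(v,\varepsilon)\to(w,0)$,

$$r\to\eta,\qquad\tau\to\beta/\eta,\qquad\alpha\to\beta\langle u,w-u\rangle,\qquad f\to y+\nu .$$

The orthogonal projection of $x-\tau\nabla g(x)$ onto the line through $Y_0$ is $(1+\varepsilon^2\gamma)Y_0$, where, by (5.3),

$$\gamma=\frac{\alpha+\langle f-y,y\rangle}{1+\varepsilon^2\|y\|^2}\to E .$$

The residual of this projection is orthogonal to $Y_0$. Its inner product with $Y_j$ is therefore

$$\varepsilon^2\big\langle f-(1+\varepsilon^2\gamma)y,\ G^jy-y\big\rangle .$$

For $0<j<n$ and $(v,\varepsilon)$ near $(w,0)$, this is negative by (5.1). So the projection onto the line is also the projection onto $C$. Hence there are $\delta,\varepsilon_0>0$ such that

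$$Sx=(1+\varepsilon^2\gamma)Y_0,\qquad E/2\le\gamma\le2E,$$

whenever $\|v-w\|\le\delta$ and $0<\varepsilon\le\varepsilon_0$.

Since $(1-\lambda)w+\lambda y=Gw$, we obtain

$$(1-\lambda)x+\lambda Sx=(1+\lambda\varepsilon^2\gamma)(1,\varepsilon v'),\qquad v'=Gw+(1-\lambda)(v-w)+O(\varepsilon^2),$$

uniformly in $v$. Fix $\varepsilon$ so small that $\|v'-Gw\|\le\frac12(1+|1-\lambda|)\delta<\delta$.

With $h=0$, viscosity adds only the term $-\lambda t_kSx$. For $t_k\le\bar t$ and $\bar t$ small enough, the next iterate therefore has the form $\xi'(1,\varepsilon v'')$, with

$$\xi'\ge1+\lambda\varepsilon^2E/4,\qquad\|v''-Gw\|<\delta .$$

By homogeneity and symmetry, the open cone

$$\Omega=\{\xi(1,\varepsilon v):\xi>0,\ \min_j\|v-G^jw\|<\delta\}$$

is invariant. Each step in it multiplies the first coordinate by at least $1+\lambda\varepsilon^2E/4$. □

**Example 5.3** ($\rho>4$ and $\max\{0,2-\rho/4\}<\lambda<2$)**.** Take

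$$m=1,\quad n=2,\quad G=-1,\quad w=\lambda/2,\quad s=-1,\quad\nu=b<0 .$$

Then $u=1/2$ and $y=\lambda/2-1$. The two quantities in (5.1) are $-\lambda/2$ and $b(2-\lambda)$, both negative. Moreover,

$$E=\frac\lambda2-\frac{1-b^2}\beta=\frac12\Big(\lambda-2+\frac\rho4\Big)>0 .$$

Lemma 5.2 gives geometric growth in $\mathbb R^2$.

**Example 5.4** ($\rho<4$ and $\Lambda(\rho)<\lambda<2$)**.** Put $\mu=\Lambda(\rho)-1$ and $\ell=\lambda-1$, so that $0<b<\mu<\ell<1$. Take $m=3$, $n=4$ and

$$G(\omega_1,\omega_2,\omega_3)=(-\omega_2,\omega_1,-\omega_3),\qquad s=(\sqrt{1-\mu},\,0,\,\sqrt\mu).$$

The unit vectors $s_j=G^js$, indexed modulo $4$, satisfy

$$\langle s_j,s_{j+1}\rangle=-\mu,\qquad\langle s_j,s_{j+2}\rangle=2\mu-1 .$$

Let $w=\lambda(G-I)^{-1}s$ and $\nu=b\mu s_3$. Then $-\beta u=s_0+b\mu s_3$, and direct calculation gives Table 1.

Table 1: Verification of (5.1) in Example 5.4

| $j$ | $(G^jw-w)/\lambda$ | Inner product with $-\beta u$ | $G^jy-y$ | Inner product with $s_3$ |
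|---|---|---|---|---|
| 1 | $s_0$ | $1-b\mu^2$ | $\ell s_0+s_1$ | $2\mu-1-\ell\mu$ |
| 2 | $s_0+s_1$ | $(1-\mu)(1-b\mu)$ | $\ell s_0+\lambda s_1+s_2$ | $-\lambda(1-\mu)$ |
| 3 | $-s_3$ | $\mu(1-b)$ | $-s_0-\ell s_3$ | $\mu-\ell$ |

The entries of the third column are positive. Those of the fifth are negative, since $2\mu-1-\ell\mu<-(1-\mu)^2$. Thus (5.1) holds. By (3.1),

$$E=\frac\lambda2-\frac{1-b^2\mu^2}\beta=\frac{\lambda-\Lambda(\rho)}2>0 .$$

Lemma 5.2 gives geometric growth in $\mathbb R^4$.

**Example 5.5** ($\rho=4$ and $\lambda=1$)**.** Let $C=\mathbb R^2$, $h\equiv(0,1)$, $Q_1=Q_2=Q_3=(-\infty,0]$, and

$$A_1x=5x_1-x_2,\qquad A_2x=-5x_1-x_2,\qquad A_3x=2x_2 .$$

Then $\Gamma=\{0\}$. In a sector around the ray through $(1,1)$,

$$g(x)=\frac12\langle Mx,x\rangle,\qquad M=\begin{pmatrix}25&-5\\-5&5\end{pmatrix}.$$

There $Sx$ is the reflection of $x$ in the line orthogonal to $Mx$, so $\|Sx\|=\|x\|$. If $x$ and $Mx$ have polar angles $\vartheta$ and $\varphi(\vartheta)$, then $Sx$ has polar angle $\pi+2\varphi(\vartheta)-\vartheta$. At $\vartheta=\pi/4$,

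$$\varphi=0,\qquad\varphi'=\frac{\det M\,\|x\|^2}{\|Mx\|^2}=\frac12 .$$

Hence the angle map sends $\pi/4$ to $3\pi/4$ with derivative zero.

Let $\mathcal K_\delta$ consist of the nonzero points whose polar angle is within $\delta$ of $\pi/4$ or $3\pi/4$. By the symmetry $x_1\mapsto-x_1$, there is $\delta\in(0,\pi/12)$ such that $S$ maps $\mathcal K_\delta$ into $\mathcal K_{\delta/2}$ and preserves norms on $\mathcal K_\delta$.

Take $t_k\le\bar t:=\frac16\sin(\delta/2)$, and allow any $\rho_k\in[4-2t_k,4]$. Suppose that $x^k\in\mathcal K_\delta$ and $\|x^k\|\ge1/4$. Then

$$\|y^k-Sx^k\|=(1-\rho_k/4)\|x^k-Sx^k\|\le t_k\|x^k\|,$$

and so

$$\|x^{k+1}-Sx^k\|\le t_k+2t_k\|x^k\|\le6t_k\|Sx^k\|.$$

It follows that $x^{k+1}\in\mathcal K_\delta$. The unit vector $Sx^k/\|x^k\|$ has second coordinate at least $1/2$. Taking its inner product with $x^{k+1}$ gives

$$\|x^{k+1}\|\ge\frac{t_k}2+(1-t_k)^2\|x^k\|\ge\frac14 .$$

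By induction, $\|x^k\|\ge1/4$ for all $k\ge1$ whenever $x^1\in\mathcal K_\delta$ and $\|x^1\|\ge1/4$.

*Proof of Theorem 5.1.* Examples 5.3–5.5 leave two cases. In both, take $H=\mathbb R$, $N=1$, $A_1=I$, $Q_1=\{0\}$, $h=0$ and $x^1\ne0$.

If $\lambda\ge2$, let $C=\{0\}$. Then $x^{k+1}=(1-\lambda)x^k$.

If $\rho=4$ and $1<\lambda<2$, let $C=\mathbb R$. Then $x^{k+1}=-(2\lambda-1-\lambda t_k)x^k$, so $|x^{k+1}|\ge\lambda|x^k|$ whenever $t_k\le1-1/\lambda$. □

**Remark 5.6.** The weights $t_k=1/(k+k_0)$, with $k_0$ large, are allowed in Theorem 5.1, and (C1)–(C3) then hold. Stacking the operators $A_i$ does not change $g$, so the region $\mathcal R$ is also exact for $N=1$.

**Remark 5.7.** By Example 5.3, no constant $\lambda>0$, however small, guarantees convergence when $\rho\ge8$. In contrast, the continuous gradient projection method converges weakly for every fixed positive stepsize [3].

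**Remark 5.8.** Example 5.5 allows $\rho_k=4-2t_k\in(0,4)$. Thus [9, Theorem 3.7], which permits $\lambda_k=1$, needs a hypothesis beyond $\rho_k\in(0,4)$. Under (C1)–(C3), condition (3.9) with $(\rho,\lambda)\in\mathcal R$ is sufficient.

## 6 Conclusions

Under (C1)–(C3), the constant pairs $(\rho,\lambda)$ for which the algorithm of Dang, Hou and Liu converges on every consistent problem are exactly those in $\mathcal R$. For $\rho>4$, the line $\rho+4\lambda=8$ is the true limit and is itself admissible. For $\rho<4$, adding a multiple of the squared distance to $C$ to the usual Lyapunov function extends convergence past this line, up to the curve $\lambda=\Lambda(\rho)$. The only point of the curve at which convergence can fail is $(4,1)$, the corner of the range considered in [9]. These results concern convergence alone, and they do not identify the fastest pair in $\mathcal R$.
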